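# Towards Optimal Post-Hoc Adjustment for Ranking Fairness: Exact Trade-offs and Tight Disparity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A bipartite ranking can be made fairer by changing how the protected groups are interleaved while keeping the order inside each group. Cui, Pan, Zhang and Wang proposed to choose the interleaving that maximizes $\mathrm{AUC}-\lambda\cdot\text{disparity}$. Their main theorem gives global optimality at $\lambda=0$, and a disparity of order $1/n$ as $\lambda\to\infty$, when each group has about $n$ instances of each label. We improve both statements. For two groups, we find a global optimum for every $\lambda$ in polynomial time, and show that its disparity is $O(1/n^2)$ as soon as $\lambda\ge1$. This rate is optimal for both the xAUC and the PRF metric, and the limiting xAUC constant is asymptotically sharp. The limiting bound can also be met in linear time, with AUC within any fixed $\varepsilon$ of the best ordering that meets it. We then obtain the rate $1/n^2$ for any number of groups: unconditionally and with near-optimal AUC for PRF, and under a nondegeneracy condition for xAUC.

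## 1 Introduction

Risk scores decide who is served first in lending, criminal justice and healthcare. A score with high AUC can still rank the positive instances of one protected group worse than those of another. Two standard measures of this effect are the xAUC disparity of Kallus and Zhou [8] and the pairwise ranking fairness (PRF) disparity of Beutel *et al.* [2].

Cui *et al.* [3] treated the problem as a search over interleavings of the groups' ranked lists and gave a quadratic-time dynamic program, `xOrder`. Let $n_1^a$ and $n_0^a$ count the positives and negatives of group $a$, and let $n_0$ count all negatives. Theorem 1 of [3] states that `xOrder` is globally optimal at $\lambda=0$, and that as $\lambda\to\infty$ it achieves

$$
\Delta\mathrm{xAUC}\le\max\Big(\frac1{n_1^a},\frac1{n_1^b}\Big),\qquad
\Delta\mathrm{PRF}\le\max\Big(\frac{n_0^b}{n_0n_1^a},\frac{n_0^a}{n_0n_1^b}\Big).\tag{1}
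$$

The theorem does not cover $0<\lambda<\infty$, and it does not control the utility of the ordering that satisfies Eq. (1).

In this paper, we compute a global optimum for every $\lambda$ and replace Eq. (1) by

$$
\Delta\mathrm{xAUC}\le\beta_{\rm x}(a,b):=\frac1{2\min(n_1^an_0^b,\;n_1^bn_0^a)},\qquad
\Delta\mathrm{PRF}\le\beta_{\rm P}(a,b):=\frac1{2n_0\min(n_1^a,n_1^b)}.\tag{2}
$$

On every instance, both bounds are smaller than those in Eq. (1) by a factor of at least $2\min(n_0^a,n_0^b)$. The first is asymptotically sharp, and the second is sharp up to a factor of two. We also give a linear-time approximation scheme for the AUC that never violates the disparity constraint.

With more than two groups, repairing one pair disturbs other pairs, and it is no longer clear that a second-order bound is attainable. We show that it is. For PRF, all pairs can be brought below $2\beta_{\rm P}$ at once, for any number of groups, without lowering the smallest PRF value. For xAUC, all pairs can simultaneously meet the two-group bound $\beta_{\rm x}$, provided the groups are large enough relative to their number and their equal error rates.

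## 2 Related Works

The closest work is [3] and its journal version [4]. The latter adds an unsupervised metric and variants of `xOrder` for several groups. Its analysis again concerns the two extreme values of $\lambda$. Proposition 1 of both papers gives a disparity of order $1/n$, which [3] proves by inserting one list as a block into the other. Nesting such insertions gives an xAUC disparity of order $1/n$ for any number of groups, and this is the starting point of our Theorem 3.

Other post-processing methods transform the scores, through a logistic map [8] or partial optimal transport [9]. A separate line of work imposes pairwise fairness during training [2, 10, 12, 13]. To our knowledge, none of these works proves global optimality over interleavings for $\lambda>0$, or a disparity bound of order $1/n^2$.

Several of our tools are known. Keeping one criterion in the state of a dynamic program is standard in two-agent scheduling [1, 11]. Approaching parity by adjacent swaps is a discrete intermediate value argument; Ferrara *et al.* [6] use it for a single label-free constraint under the Kemeny distance. The monotone adjustments in Appendices A and C.1 are in the spirit of ascending auctions [5]. Appendix C.2 enumerates large items and rounds a vertex of a linear program, following Frieze and Clarke [7].

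## 3 Notations and Problem Settings

There are $K\ge2$ groups. Group $a$ is given as a list $\mathrm p^a$, sorted by decreasing score, with $n_1^a\ge1$ positives and $n_0^a\ge1$ negatives. Write

$$
n_y=\sum_an_y^a,\qquad N=n_0+n_1,\qquad k=n_0n_1,\qquad k_{a,b}=n_1^an_0^b.
$$

Running times count arithmetic operations on the sorted lists.

**Definition 1 (Cross-group ordering [3]).** A cross-group ordering, or simply an *ordering*, is a ranking of all $N$ instances that preserves every list $\mathrm p^a$.

For an ordering $o$, let $W_a(o)$ count the pairs in which a positive of $a$ is above a negative of any group. Put $W(o)=(W_a(o))_a$. Then $\mathrm{AUC}=\sum_aW_a/k$.

**Definition 2 (xAUC [8]).** $\mathrm{xAUC}(a,b)$ is the fraction of the $k_{a,b}$ pairs of a positive of $a$ and a negative of $b$ in which the positive is higher. We set $\Delta\mathrm{xAUC}(a,b)=|\mathrm{xAUC}(a,b)-\mathrm{xAUC}(b,a)|$.

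**Definition 3 (PRF [2]).** We set $\mathrm{PRF}(a)=W_a/(n_0n_1^a)$ and $\Delta\mathrm{PRF}(a,b)=|\mathrm{PRF}(a)-\mathrm{PRF}(b)|$.

**Problem Setting.** Fix one of the two metrics, and let $\Delta(o)$ be the largest disparity over all pairs of groups. Following [3], the objective is

$$
J_\lambda(o)=\mathrm{AUC}(o)-\lambda\,\Delta(o).\tag{3}
$$

Maximizing $J_\infty$ means minimizing $\Delta$ and breaking ties in favor of higher AUC.

For two groups, the metrics have a common form. Let $I_a$ be the number of correctly ordered positive–negative pairs inside $a$, which does not depend on $o$. Put $(C_a,d_a)=(I_a,k_{a,b})$ for xAUC and $(C_a,d_a)=(0,n_0n_1^a)$ for PRF, and symmetrically for $b$. With $\varphi_g=(W_g-C_g)/d_g$, we have

$$
\Delta=|\varphi_a-\varphi_b|,\qquad
\mathrm{AUC}=\frac{C_a+C_b+d_a\varphi_a+d_b\varphi_b}{k},\qquad d_a+d_b\le k.\tag{4}
$$

For either metric, the bound in Eq. (2) is $\beta=1/(2\min(d_a,d_b))$.

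Our first result says that the set of attainable count vectors has no holes.

**Proposition 1.** *Let $K$ be arbitrary. Suppose that $o^-$ and $o^+$ are orderings and $w$ is an integer vector with $W(o^-)\le w\le W(o^+)$ coordinatewise. Then $w=W(o)$ for some ordering $o$, which can be found in $O(N^3)$ time.*

Appendix A contains the proof.

## 4 Algorithm

In this section there are two groups. As in [3], we view an ordering as a lattice path, where the point $(i,j)$ means that $i$ instances of $a$ and $j$ instances of $b$ have been placed. `xOrder` keeps one path per point, although the best prefix may depend on how the path continues. Keeping every attainable pair of counts would take a table of size $O(N^6)$. By Proposition 1, it suffices to keep the two extreme values of $W_b$ for each value of $W_a$.

Let $r(i,j)$ be the number of negatives not yet placed at $(i,j)$, and let $y_i^a,y_j^b\in\{0,1\}$ be the labels. A positive whose placement leads to $(i,j)$ contributes $r(i,j)$ to the count of its group. Define

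$$
M^+(i,j,u)=\max\big\{M^+(i-1,\,j,\,u-y_i^a\,r(i,j)),\;\;M^+(i,\,j-1,\,u)+y_j^b\,r(i,j)\big\}.\tag{5}
$$

Here $M^+(0,0,0)=0$. The other entries at $(0,0)$ and all terms with a negative index are $-\infty$. Define $M^-$ in the same way, with $\min$ and $+\infty$.

> **Algorithm 1: exact optimization of the cross-group ordering**
>
> **Input:** the lists $\mathrm p^a,\mathrm p^b$ and $\lambda\in[0,\infty]$.
>
> 1. Compute $M^\pm(i,j,u)$ for all $(i,j)$ and $0\le u\le k$. Let $M^\pm(u)$ be the entries at the final lattice point.
> 2. Among the integer pairs $(u,v)$ with $M^-(u)\le v\le M^+(u)$, choose one that maximizes $J_\lambda$, evaluated at $W=(u,v)$ by Eq. (4).
> 3. Backtrack to orderings $o^\pm$ with $W(o^\pm)=(u,M^\pm(u))$.
> 4. Apply Proposition 1 to $o^-$, $o^+$ and $w=(u,v)$.
>
> **Output:** the ordering obtained in step 4.

**Theorem 1.** *For two groups and either metric, the following hold.*

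*(i) For every $\lambda\in[0,\infty]$, Algorithm 1 returns a global maximizer of $J_\lambda$ in $O(N^4)$ time.*

*(ii) For every $\lambda\in[1,\infty]$, every global maximizer satisfies*

$$
\Delta\le\Big(1+\frac1{2\lambda}\Big)\beta .
$$

*In particular, Eq. (2) holds at $\lambda=\infty$.*

*(iii) For every $\delta\ge\beta$ and $\varepsilon\in(0,1)$, one can find in $O(N+\varepsilon^{-4})$ time an ordering $o$ with*

$$
\Delta(o)\le\delta,\qquad \mathrm{AUC}(o)\ge\max\{\mathrm{AUC}(o'):\Delta(o')\le\delta\}-\varepsilon .
$$

Appendix B contains the proof. Algorithm 1 is slower than `xOrder`, and part (iii) is the version for large inputs. Within the $O(N^2)$ time used by `xOrder`, it meets Eq. (2) and comes within $N^{-1/2}$ of the best AUC compatible with that bound.

## 5 Multiple Protected Groups

**The PRF metric.** Let $z^*=\max_o\min_a\mathrm{PRF}(a;o)$.

**Theorem 2.** *Let $K$ be arbitrary.*

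*(i) From any ordering $o_0$, one can compute in time polynomial in $N$ an ordering $o$ and a number $z\ge\min_a\mathrm{PRF}(a;o_0)$ such that*

$$
z\le\mathrm{PRF}(a;o)<z+\frac1{n_0n_1^a}\qquad\text{for every group }a.\tag{6}
$$

*Hence $\Delta\mathrm{PRF}(a,b)<2\beta_{\rm P}(a,b)$ for all pairs.*

*(ii) For every $\varepsilon\in(0,1)$, Eq. (6) can be achieved with $z\ge z^*-\varepsilon$ in time $2^{O(\varepsilon^{-3})}N^{O(1)}$. For the PRF metric, the resulting ordering satisfies, for all finite $\lambda\ge1$ at once,*

$$
J_\lambda(o)\ge\max_{o'}J_\lambda(o')-\varepsilon-\frac{\lambda}{n_0\min_an_1^a}.
$$

Appendix C contains the proof. The exponent of $N$ does not depend on $K$ or $\varepsilon$.

**The xAUC metric.** Here there are $\binom K2$ differences to control. Join the (false positive rate, true positive rate) points of consecutive prefixes of $\mathrm p^a$ by segments. The resulting ROC curve contains exactly one point of the form $(e_a,1-e_a)$, and $e_a$ is the *equal error rate* of group $a$. Let $\nu=\min_{a,y}n_y^a$.

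**Theorem 3.** *Suppose that*

$$
\nu\cdot\min_ae_a\cdot\min_a(1-e_a)\ge16K^2.\tag{7}
$$

*Then one can find in $O(KN)$ time an ordering with $\Delta\mathrm{xAUC}(a,b)\le\beta_{\rm x}(a,b)$ for all pairs $a\ne b$.*

Appendix D contains the proof. For example, if all equal error rates lie in $[0.1,0.5]$, then Eq. (7) holds once every group has $320K^2$ instances of each label. Nothing else is assumed about the shape of the ROC curves.

## 6 Tightness Discussion

No method that preserves the within-group orders can improve the rate in these theorems.

**Proposition 2.** *Let $K\ge2$ and $m\ge4$.*

*(i) There is an instance with all $n_y^g\in\{m-1,m,m+1\}$, and two groups $a,b$, on which every ordering has*

$$
\Delta\mathrm{xAUC}(a,b)\ge(1-3/m)\,\beta_{\rm x}(a,b).
$$

*For fixed $K$ and large $m$, this instance satisfies Eq. (7).*

*(ii) There is an instance with $n_0^g=m+1$ and $n_1^g\in\{(K+1)m,(K+2)m\}$ on which every ordering has*

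$$
\max_{a,b}\Delta\mathrm{PRF}(a,b)\ge\frac1{(K+2)\,n_0\min_gn_1^g}.
$$

Appendix E contains the proof. By part (i), the constant $1/2$ in $\beta_{\rm x}$ cannot be lowered in Theorem 1 or Theorem 3. For $K=2$, the bound in part (ii) equals $\beta_{\rm P}/2$. For each fixed $K$, it matches Theorem 2 up to a constant factor.

## 7 Conclusion

For two groups, the trade-off between AUC and ranking disparity can be optimized exactly for every $\lambda$, and the worst-case optimal disparity is of order $1/n^2$. The same rate holds for many groups under PRF, and under xAUC when Eq. (7) holds.

Like the theorem of [3], our guarantees concern the labeled sample that is reordered, so sampling error must be added on new data. Theorem 3 makes no claim about AUC, and we do not know whether Eq. (7) can be removed. The best PRF constant and a faster exact algorithm also remain open.

## Appendix A. Proof of Proposition 1

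### A.1 Rankings with ties

A *layering* is a map $t$ from the instances to the integers that is strictly increasing along each list. Smaller values rank higher, and instances of different groups may tie. Among the pairs of a positive $u$ of group $a$ and a negative $v$ of any group, let $\underline W_a(t)$ count those with $t(u)<t(v)$. Let $\overline W_a(t)$ count those with $t(u)\le t(v)$.

**Lemma 1.** *Every integer vector $w$ with $\underline W(t)\le w\le\overline W(t)$ equals $W(o)$ for some ordering $o$.*

*Proof.* List the layers by increasing $t$. A layer contains at most one instance of each group, so every order inside it is allowed. Fix an order of the negatives in each layer.

If a layer has $q$ negatives, each of its positives can be placed above exactly $j$ of them, for any $0\le j\le q$. These choices are independent for different positives, and each affects only the count of that positive's group. Hence the counts $W_a$ range independently over the integers from $\underline W_a(t)$ to $\overline W_a(t)$. The choices that give $w$ can be made greedily. ∎

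### A.2 Interpolating between two orderings

Let $t^+(u)$ be the rank of $u$ in $o^+$, and let $t^-(u)$ be $N$ plus its rank in $o^-$. Starting from $t=t^-$, we maintain a layering with

$$
t\ge t^+,\qquad \underline W(t)\le w.
$$

Suppose that $\overline W_a(t)<w_a$ for some $a$. If $t$ agreed with $t^+$ on all of $a$, then $t\ge t^+$ would give $\overline W_a(t)\ge W_a(o^+)\ge w_a$, a contradiction. So there is a first instance $u$ of $\mathrm p^a$ with $t(u)>t^+(u)$. Decrease $t(u)$ by one and call the result $t'$.

The predecessor $u'$ of $u$, if there is one, has $t'(u')=t^+(u')<t^+(u)\le t'(u)$. Thus $t'$ is a layering, and $t'\ge t^+$. For $b\ne a$, no positive of $b$ has moved and no negative has moved down, so $\underline W_b(t')\le\underline W_b(t)$. A strict inequality between two values of $t'$ implies the weak inequality for $t$, so $\underline W_a(t')\le\overline W_a(t)<w_a$. Both invariants are preserved.

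Since $\sum_u(t^-(u)-t^+(u))=N^2$, there are at most $N^2$ steps, each taking $O(N)$ time. At termination, $\underline W(t)\le w\le\overline W(t)$, and Lemma 1 applies. ∎

## Appendix B. Proof of Theorem 1

### B.1 Global optimality for every $\lambda$

By induction on $i+j$, the entries $M^\pm(i,j,u)$ are the largest and smallest accumulated counts of $b$ over the paths to $(i,j)$ whose accumulated count of $a$ is $u$. Hence every ordering gives a pair considered in step 2. Conversely, Proposition 1 shows that every such pair is attained by an ordering.

Step 2 therefore searches exactly the attainable pairs, so the output is globally optimal. The table and the search both have size $O(N^4)$, because $k\le N^2$. The same algorithm maximizes any other function of $W$ that can be evaluated in constant time. ∎

### B.2 The disparity bound

Write $D=\varphi_a-\varphi_b$.

**Lemma 2.** *From any ordering there is a sequence of orderings that ends with $D\le0$, in which each step leaves $W$ unchanged, lowers $W_a$ by one, or raises $W_b$ by one. For any $\delta\ge0$, its first member with $D\le\delta$ can be found in $O(N)$ time.*

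*Proof.* Take the instances of $b$ in order, and move each above all instances of $a$ by adjacent swaps. Every swap has one of the stated effects. At the end, $D=-1$ for xAUC, and $\varphi_a\le n_0^a/n_0\le\varphi_b$ for PRF.

Each instance of $b$ passes a prefix of $\mathrm p^a$, so prefix counts give the effect of its whole move in constant time. Only the move during which $D$ first becomes at most $\delta$ needs to be carried out swap by swap. ∎

Let $o$ maximize $J_\lambda$. We may assume by symmetry that $D>0$, since there is nothing to prove if $D=0$. The first step of Lemma 2 that changes $W$ lowers $D$ by some $s\in\{1/d_a,1/d_b\}$, and lowers AUC by at most $1/k$. By Eq. (4), $1/k<s\le2\beta$ and $1/k\le\beta$.

For finite $\lambda\ge1$, optimality gives

$$
\lambda\,(D-|D-s|)\le1/k .
$$

If $D\ge s$, this says $\lambda s\le1/k$, which is false. So $D<s$, and

$$
D\le\frac s2+\frac1{2\lambda k}\le\Big(1+\frac1{2\lambda}\Big)\beta .
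$$

For $\lambda=\infty$, optimality gives $D\le|D-s|$, so $D\le s/2\le\beta$. ∎

### B.3 The linear-time scheme

Let $\mathrm{OPT}$ be the maximum in part (iii), which exists by part (ii). Put $m=\lceil5/\varepsilon\rceil$. If $N\le m$, solve the problem exactly by B.1. Assume now that $N>m$.

*Thinning.* A *class* consists of the instances with a given group and label. From a class of size $n>m$, keep the members of ranks $\lceil jn/m\rceil$ for $1\le j\le m$. Keep the other classes entirely. A thinned class has $\lfloor rm/n\rfloor$ kept members among its first $r$. Thus the share of any prefix or suffix of a class changes by at most $1/m$.

In any ordering, the members of a class above a given instance form a prefix, and those below it form a suffix. Thinning first the positives and then the negatives therefore changes each xAUC value by at most $2/m$.

For either metric, $\varphi_a$ is an affine function of $\mathrm{xAUC}(a,b)$ with slope in $(0,1]$, and likewise for $b$. Substituting the thinned xAUC values into these functions defines $\tilde\varphi$, with $\|\tilde\varphi-\varphi\|_\infty\le2/m$ for every ordering. Every ordering of the kept instances extends to a full ordering: put each omitted instance directly after its predecessor in its list, or on top if it has none.

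*Optimization.* Define

$$
\Psi(f_a,f_b)=\frac{C_a+C_b+d_a\min(f_a,f_b+\delta)+d_b\min(f_b,f_a+\delta)}{k}.
$$

By Eq. (4), $\Psi$ is 1-Lipschitz in the maximum norm, and $\Psi(\varphi)=\mathrm{AUC}$ whenever $\Delta\le\delta$. Use B.1 on the at most $4m$ kept instances to maximize $\Psi(\tilde\varphi)$, and extend the result to a full ordering $o_1$. Then

$$
\Psi(\varphi(o_1))\ge\mathrm{OPT}-4/m .
$$

*Repair.* If $\Delta(o_1)\le\delta$, return $o_1$. Otherwise assume $D(o_1)>\delta$ by symmetry, and return the first ordering $o$ of Lemma 2 with $D\le\delta$. One step changes $D$ by at most $2\beta\le2\delta$, so $|D(o)|\le\delta$.

Just before the last step, $\varphi_b\ge\varphi_b(o_1)$ and $\varphi_a>\varphi_b(o_1)+\delta$. The AUC at that moment is therefore at least $\Psi(\varphi(o_1))$. The last step costs at most $1/k\le1/N<1/m$, because $n_0,n_1\ge2$. Hence $\mathrm{AUC}(o)\ge\mathrm{OPT}-5/m$. The total time is $O(N+m^4)$. ∎

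## Appendix C. Proof of Theorem 2

### C.1 Equalizing all groups

For a layering $t$, put

$$
\ell_a=\frac{\underline W_a(t)}{n_0n_1^a},\qquad r_a=\frac{\overline W_a(t)}{n_0n_1^a},\qquad z=\min_ar_a .
$$

Start with the ranks in $o_0$, so that $z=\min_a\mathrm{PRF}(a;o_0)$. While some group $a$ has $\ell_a>z$, *shift* it by adding one to $t$ on all its instances.

After the shift, the new $r_a$ equals the old $\ell_a$. Indeed, pairs inside $a$ are unchanged and never tied, and for the other pairs $t(u)+1\le t(v)$ is equivalent to $t(u)<t(v)$. No other $r_b$ decreases. Hence $z$ never decreases.

To bound the number of shifts, call a maximal run of consecutive layerings with the same $z$ a *phase*. There are at most $\sum_a(n_0n_1^a+1)=k+K$ phases.

Fix a phase, and let $c$ be a group with $r_c=z$ in its last layering. A group shifted between two layerings of the phase has $r_a>z$ for the rest of the phase. So $c$ stays in place throughout the phase. Since $r_c$ is then nondecreasing, it equals $z$ throughout.

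Let $H$ be the largest value of $t$ at the start of the phase. A group whose values all exceed $H$ lies entirely below $c$. It has $\ell_a\le r_c=z$ and is not shifted. The values within a group differ by at most $N-1$, so all values stay at most $H+N$, up to and including the start of the next phase.

Consequently $1\le t\le N(k+K+1)$ at all times. Each shift increases $\sum_ut(u)$, so the process stops after polynomially many shifts.

At the end, $\ell_a\le z\le r_a$ for all $a$. The integers $w_a=\lceil z\,n_0n_1^a\rceil$ thus lie between $\underline W_a(t)$ and $\overline W_a(t)$. Lemma 1 gives an ordering with these counts, and it satisfies Eq. (6). ∎

### C.2 Approximating the best common level

Let $m=\lceil3/\varepsilon\rceil$. By C.1, it suffices to find an ordering whose PRF values are all at least $z^*-3/m$.

For an ordering, let $F_a(x)$ be the fraction of the positives of $a$ that have at most $xn_0$ negatives above them. Then $F_a$ is nondecreasing and $\mathrm{PRF}(a)=\int_0^1F_a(x)\,dx$.

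For $s\in\{0,\dots,m\}$, let $Q_a(s)$ be the shortest prefix of $\mathrm p^a$ containing at least a fraction $s/m$ of its positives. Let $q_a(s)$ be the number of negatives in this prefix, divided by $n_0$. A *plan* is an integer sequence $0\le\sigma_1\le\dots\le\sigma_m\le m$, and its *value* is $m^{-2}\sum_j\sigma_j$. There are at most $4^m$ plans.

*Good plans exist.* Take an ordering attaining $z^*$, and put $\sigma_j^a=\lfloor mF_a(j/m)\rfloor$. Each of these plans has value at least $z^*-1/m$. Every negative in $Q_a(\sigma_j^a)$ is above a positive that has at most $jn_0/m$ negatives above it. It is therefore among the first $\lfloor jn_0/m\rfloor$ negatives of the ordering, and

$$
\sum_aq_a(\sigma_j^a)\le j/m\qquad(1\le j\le m).\tag{8}
$$

*Finding plans.* Call a group *large* if $n_0^a>n_0/m^2$, and *small* otherwise. There are fewer than $m^2$ large groups.

Enumerate a threshold $\tau\in\{0,1/m^2,\dots,1\}$ and, for each large group, a plan of value at least $\tau$. For each choice, solve the linear feasibility problem that gives every small group a probability distribution over plans of value at least $\tau$, subject to Eq. (8) in expectation. By the previous paragraph, the largest feasible $\tau$ is at least $z^*-1/m$.

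For this $\tau$, take a basic feasible solution. With $K'$ small groups, it has at most $K'+m$ nonzero variables. So at most $m$ small groups use more than one plan. Give each of them any plan in its support. This raises each left side of Eq. (8) by at most $m\cdot m^{-2}=1/m$. The total time is $2^{O(m^3)}N^{O(1)}$.

*Building the ordering.* In round $j=1,\dots,m$, append the unplaced part of $Q_a(\sigma_j^a)$ for every $a$. Then append the remainders of the lists. At most $(j+1)n_0/m$ negatives have been placed by the end of round $j$, so $F_a((j+1)/m)\ge\sigma_j^a/m$. Therefore

$$
\mathrm{PRF}(a)\ge\frac1{m^2}\sum_{j=1}^{m-2}\sigma_j^a\ge\tau-\frac2m\ge z^*-\frac3m .
$$

*The objective.* AUC is a weighted average of the PRF values. The ordering $o$ returned by C.1 thus has $\mathrm{AUC}(o)\ge z^*-\varepsilon$ and $\Delta(o)<1/(n_0\min_an_1^a)$. On the other hand, for $\lambda\ge1$ every ordering $o'$ has

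$$
J_\lambda(o')\le\max_a\mathrm{PRF}(a;o')-\Delta(o')=\min_a\mathrm{PRF}(a;o')\le z^* .
$$

The last claim follows. ∎

## Appendix D. Proof of Theorem 3

We nest the groups, cutting each list slightly after its equal error point. This gives each group a small advantage over all later groups. We cancel that advantage by lifting a short prefix of every later group, and we show that these prefixes stay short enough for the construction to continue.

### D.1 Notation

Give a negative of group $g$ the vector $(1/n_0^g,0)$, and a positive the vector $(0,1/n_1^g)$. In formulas, a set of instances from one group stands for the sum of its vectors. For $S=(x,y)$ and $S'=(x',y')$, put

$$
|S|=x+y,\qquad\langle S,S'\rangle=xy'+yx'.
$$

A whole group has vector $(1,1)$, and $\langle S,(1,1)\rangle=|S|$. For distinct groups $a$ and $c$, separating the two combinations of opposite labels gives

$$
\mathrm{xAUC}(a,c)-\mathrm{xAUC}(c,a)=\Bigg(\sum_{u\in a,\;v\in c,\;u\text{ above }v}\langle u,v\rangle\Bigg)-1.\tag{9}
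$$

Number the groups so that $e_1\ge\dots\ge e_K$. By Eq. (7), these rates lie in $(0,1)$. Define

$$
E_a=(e_a,1-e_a),\qquad \|S\|_a=\frac{\langle S,E_a\rangle}{1-e_a}=x+\frac{e_a}{1-e_a}\,y,
$$

$$
h=\frac1{\nu(1-e_1)},\qquad\theta=\frac1{4K},\qquad s_a=\frac{2h(a-1)}{(1-\theta)^{2(a-1)}} .
$$

For $S\ge0$, the quantity $\|S\|_a$ is nonincreasing in $a$. For a single instance it is at most $h$. Bernoulli's inequality gives $(1-\theta)^{2K}\ge1/2$, so Eq. (7) yields

$$
s_a\le4Kh\le\theta e_K\le\theta e_a\qquad(1\le a\le K).\tag{10}
$$

### D.2 The construction

We maintain a top list and a bottom list, both initially empty. The output is the top list followed by the bottom list.

Before stage $a=1,\dots,K$, all groups before $a$ have been placed completely. Each group $c\ge a$ has a prefix $P_c$ in the top list, has nothing in the bottom list, and satisfies

$$
\|P_c\|_a\le s_a.\tag{11}
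$$

This holds for $a=1$. By Eqs. (10) and (11), $P_c\le\theta E_a$ coordinatewise.

*Cutting group $a$.* Put $\rho=(1-e_a)s_a/(1-\theta)$, so that $0\le\rho<1$. Let $T$ be the shortest prefix of $\mathrm p^a$ with $|T|\ge1+\rho$, and let $\gamma=|T|-1$. Then

$$
\rho\le\gamma\le\rho+1/\nu .
$$

Since $|T|\ge1$, the point $T$ lies at or after $E_a$ on the ROC curve. Thus $T\ge E_a$, and $T$ contains $P_a$. The segment $R=T\setminus P_a$ satisfies

$$
R\ge(1-\theta)E_a,\qquad|R|\ge1+\gamma-\theta>\gamma.\tag{12}
$$

*Balancing a later group.* Fix $c>a$. Let $V_c$ be the sum of $\langle u,v\rangle$ over $u\in T$ and $v\in c$ with $v$ above $u$. Consider the arrangement consisting of the current top list, then $R$, then the unplaced part of $c$. In this arrangement,

$$
V_c\le\langle P_c,T\rangle=\langle P_c,E_a\rangle+\langle P_c,T-E_a\rangle\le(1-e_a)s_a+\theta\gamma\le\gamma .
$$

Here we used that both coordinates of $P_c$ are at most $\theta$, that $|T-E_a|=\gamma$, and that $\rho\le\gamma$.

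Now take the unplaced instances of $c$ in order, and move each above all of $R$ by adjacent swaps. A swap raises $V_c$ by $0$, $1/k_{a,c}$ or $1/k_{c,a}$, hence by at most $2\beta_{\rm x}(a,c)$. After all these moves we would have $V_c\ge|R|>\gamma$.

So some swap takes $V_c$ from at most $\gamma$ to more than $\gamma$. Of the arrangements just before and just after this swap, keep one with

$$
|V_c-\gamma|\le\beta_{\rm x}(a,c).\tag{13}
$$

Let $v$ be the instance of $c$ in that swap, and let $P_c'$ be the prefix of $\mathrm p^c$ ending at $v$.

*Updating the lists.* Do this separately for every $c>a$. Each instance of $P_c'\setminus P_c$ is thereby assigned to a gap of $R$, possibly before its first or after its last member. Append $R$ to the top list, with these instances in their gaps. Within a gap, use any order that preserves the lists. Finally, put $\mathrm p^a\setminus T$ at the front of the bottom list.

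### D.3 Verification

Just before the swap used for Eq. (13), all of $P_c'\setminus\{v\}$ is above all of $R$, and $V_c\le\gamma$. With Eq. (12), this gives

$$
(1-\theta)(1-e_a)\,\|P_c'\setminus\{v\}\|_a\le\langle P_c'\setminus\{v\},R\rangle\le\gamma\le\frac{(1-e_a)s_a}{1-\theta}+\frac1\nu .
$$

Hence

$$
\|P_c'\|_{a+1}\le\|P_c'\|_a\le\frac{s_a}{(1-\theta)^2}+\frac h{1-\theta}+h\le\frac{s_a+2h}{(1-\theta)^2}\le s_{a+1}.
$$

So Eq. (11) holds at the next stage, and the construction can be completed.

The output preserves every list. For $a<c$, the instances of $c$ placed after stage $a$ lie below $T$, and all of $c$ lies above $\mathrm p^a\setminus T$. The sum in Eq. (9) is therefore $|T|-V_c$, with $V_c$ as fixed at stage $a$. By Eq. (13),

$$
\Delta\mathrm{xAUC}(a,c)=|\gamma-V_c|\le\beta_{\rm x}(a,c).
$$

With prefix counts, as in Lemma 2, each pair takes time linear in the sizes of its two groups. The total is $O(KN)$. ∎

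## Appendix E. Proof of Proposition 2

We write each list as its sequence of labels.

### E.1 $\Delta\mathrm{xAUC}$

Take $\mathrm p^a=(01)^{m-1}0$. Give $b$ and all other groups the list $(01)^m0$. Then $k_{a,b}=m^2-1$, $k_{b,a}=m^2$ and $\beta_{\rm x}(a,b)=1/(2(m^2-1))$.

A prefix of $(01)^r0$ with $i$ negatives has $i-1$ or $i$ positives. Its false and true positive rates thus differ by at most $1/(r+1)$, which is at most $1/m$ for our lists. In particular $|e_g-1/2|\le1/(2m)$ for every group, so Eq. (7) holds for large $m$.

Fix an ordering. Among the pairs of a negative of $a$ and a negative of $b$, let $q$ be the fraction in which the former is higher. The instances of $a$ above any given negative of $b$ form a prefix, and vice versa. Averaging the prefix bound gives

$$
|\mathrm{xAUC}(a,b)-q|\le1/m,\qquad|\mathrm{xAUC}(b,a)-(1-q)|\le1/m .
$$

We may assume $\Delta\mathrm{xAUC}(a,b)\le1/m$, since otherwise the claim holds. It follows that $|\mathrm{xAUC}(b,a)-1/2|\le3/(2m)$.

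Write $\mathrm{xAUC}(a,b)=U/(m^2-1)$ and $\mathrm{xAUC}(b,a)=V/m^2$ with integers $U$ and $V$. Then

$$
(m^2-1)\,\Delta\mathrm{xAUC}(a,b)=\big|U-V+\mathrm{xAUC}(b,a)\big|\ge\frac12-\frac3{2m},
$$

which is the claim. ∎

### E.2 $\Delta\mathrm{PRF}$

Give group $g$ the list $0^m\,1^{n_1^g-1}\,0\,1$. Take $n_1^g=(K+1)m$ for one group and $n_1^g=(K+2)m$ for the others.

Fix an ordering, and let $Km+\mu_g$ be the average number of negatives above a positive of $g$. Then $\mathrm{PRF}(g)=1-(Km+\mu_g)/n_0$, and $n_1^g\mu_g$ is an integer.

Suppose that all $\mu_g$ have a common value $\mu$. Then $m\mu=(K+2)m\mu-(K+1)m\mu$ is an integer.

Consider the group whose $m$-th negative comes last. Each of its positives has at least $Km$ negatives above it, and its final positive has more. So $\mu>0$.

Next consider the group $g$ whose final negative comes first. All its positives except the final one have at most $Km$ negatives above them, and the final one has at most $Km+K$. So $\mu\le K/n_1^g<1/m$.

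Thus $0<m\mu<1$, a contradiction, and two of the values $\mu_g$ differ. All of them are integer multiples of $1/((K+1)(K+2)m)$, so

$$
\max_{a,b}\Delta\mathrm{PRF}(a,b)\ge\frac1{(K+1)(K+2)\,m\,n_0}=\frac1{(K+2)\,n_0\min_gn_1^g}.\qquad∎
$$
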